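\documentclass[aps,prl,onecolumn,amssymb,amsmath]{revtex4-1}
\usepackage{bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}
\title{Number statistics of sparse non-Hermitian random matrices beyond half filling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how likely it is that more than half of the eigenvalues of a sparse non-Hermitian random matrix gather in a domain $D$ of the right half plane, symmetric about the real axis. We consider $N\times N$ adjacency matrices of Erd\H{o}s--R\'enyi graphs of fixed mean degree $c$, with zero diagonal and independent centered real Gaussian couplings of variance $1/c$ in the two directions of each edge. For bounded $D$ and any fixed regularizer $\eta>0$, the regularized count behind the replica method exceeds a fraction $n>1/2$ with probability at most $e^{-N\ln N/C}$. We prove that, for every $n<1$, the true count does so with probability at least $e^{-CN\sqrt{\ln N}}$, and at least $e^{-CN}$ if $D$ is a half disk centered at the origin. In the latter case the limits $\eta\to0^+$ and $N\to\infty$ cannot be exchanged in the cumulant generating function. When $D$ lies at distance $a>0$ from the imaginary axis and $1\le j=o(N)$, we show that all but at most $j$ eigenvalues lie in $D$ with probability $\exp[-(1+o(1))\,ca^2N^2/(2j)]$ if and only if $j=o(N/\sqrt{\ln N})$. Whether the speed $N\sqrt{\ln N}$ is optimal for fixed $n$ and $a>0$ is left open.
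\end{abstract}

\maketitle

\paragraph{Introduction.}
Random matrices have served as models of large interacting systems since May related the stability of an ecosystem to the position of their eigenvalues \cite{May}. Many questions in this area concern the number of eigenvalues in a given domain. The main example is the index, the number of eigenvalues with positive real part, which counts the unstable modes of an equilibrium.

For dense Gaussian ensembles the joint distribution of eigenvalues is known, and moving a finite fraction of them has a probability that decays exponentially in $N^2$ \cite{BZ}. This has led to precise results on the index \cite{BFK} and on the probability that the whole spectrum lies in a half plane \cite{Half}. Sparse matrices fluctuate much more. In the Hermitian case, large deviations at speed $N$ were computed with replicas \cite{MPC} and established rigorously from the statistics of local tree neighborhoods \cite{BC,BGM}. On the non-Hermitian side, large deviations of the top singular value are treated in \cite{Han}.

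Ramos S\'anchez, Guzm\'an-Gonz\'alez, P\'erez Castillo and Metz \cite{RGPM} developed a replica theory for the number of eigenvalues of a sparse asymmetric matrix inside an arbitrary contour. They confirmed it numerically for disks centered at the origin and named the index as a future application. The theory relies on Hermitization \cite{FZ}, with a regularizer $\eta$ that is removed after the limit $N\to\infty$. These two limits are known not to commute for certain non-Hermitian lattices \cite{Pavliuk}. Large deviations may be dominated by equally special matrices, so agreement for typical graphs does not decide the matter.

The symmetry of trees provides a test. The spectrum of a weighted tree is invariant under $z\to-z$, and a domain on one side of the imaginary axis holds at most half of it. How unlikely is it that a sparse random matrix breaks this ceiling, and does the regularized theory see it happen? Centered disks cannot reveal the answer, and the works above do not address it.

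In this work we show that, in the Gaussian ensemble of \cite{RGPM}, the ceiling is broken far more cheaply than the regularized count allows. The reason is that a single triangle can push arbitrarily many eigenvalues to one side. For the index this gives a finite cost at speed $N$, where the regularized theory gives an infinite one. For domains away from the imaginary axis we find the exact far tail of the distribution, together with its exact range of validity.

\paragraph{The regularized number statistics.}
Let $\cN_{\bm A}(D)$ be the number of eigenvalues of an $N\times N$ matrix $\bm A$ in an open set $D\subset\mathbb C$, counted with algebraic multiplicity. With $\bm M=z-\bm A$ and $\eta>0$, set
\begin{equation}
\bm F_\eta=\eta+i\bm H,\qquad
\bm H=\begin{pmatrix}0&\bm M\\ \bm M^\dagger&0\end{pmatrix}.
\end{equation}
The diagonal blocks of $\bm F_\eta^{-1}$ are the positive matrices $\bm X=\eta(\eta^2+\bm M\bm M^\dagger)^{-1}$ and $\bm Y=\eta(\eta^2+\bm M^\dagger\bm M)^{-1}$. The regularized count is
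\begin{equation}
\cN^\eta_{\bm A}(D)=\frac1\pi\int_D d^2z\;\partial_z\partial_{z^*}\ln\det\bm F_\eta
=\frac1\pi\int_D d^2z\;\Tr\bm X\bm Y .
\label{eq:reg}
\end{equation}
It is a positive measure in $D$, of total mass $N$. By the Stokes theorem it equals the contour integral along $\partial D$ used in \cite{RGPM}. The corresponding cumulant generating functions are
\begin{equation}
\mathcal F_N(\mu)=-\frac1N\ln\big\langle e^{-\mu\cN_{\bm A}(D)}\big\rangle,\qquad
\mathcal F^\eta_N(\mu)=-\frac1N\ln\big\langle e^{-\mu\cN^\eta_{\bm A}(D)}\big\rangle .
\end{equation}
The effective theory of \cite{RGPM} describes $\mathcal F^\eta_N$ for $N\to\infty$, followed by $\eta\to0^+$. We work with these quantities directly and make no use of replicas.

We call $D$ \emph{one-sided} if it is nonempty, open, connected, symmetric about the real axis, and contained in $\{\re z>0\}$. Such a domain meets the real axis. Its \emph{gap} is $a=\inf_{z\in D}\re z\ge0$.

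\paragraph{The ensemble of sparse random matrices.}
We take $A_{uv}=c_{uv}J_{uv}$. The variables $c_{uv}=c_{vu}\in\{0,1\}$, with $c_{uu}=0$, describe a random graph $G$ in which each edge is present independently with probability $c/N$. The number $c>0$ is fixed. The couplings $J_{uv}$, one for each ordered pair, are independent of each other and of $G$. They are real Gaussian variables with mean zero and variance $1/c$. This is the ensemble used in the numerical part of \cite{RGPM}.

All estimates below hold for sufficiently large $N$. The letter $C$ denotes positive constants that may depend on the fixed parameters but not on $N$.

\paragraph{The ceiling for the regularized count.}
The regularized count breaks the ceiling only at speed $N\ln N$, which is the price of order $N$ short cycles.

\begin{theorem}\label{th:reg}
Let $D$ be bounded and one-sided, and let $1/2<n<1$. For every fixed $\eta>0$,
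\begin{equation}
\Prob[\cN^\eta_{\bm A}(D)\ge nN]\le e^{-N\ln N/C}.
\end{equation}
If $\eta$ is small enough, the same probability is at least $e^{-CN\ln N}$.
\end{theorem}

In particular, the rate function of the regularized count at speed $N$ is infinite for $n>1/2$, however small $\eta$ is.

\paragraph{Results for the index.}
The true count behaves differently.

\begin{theorem}\label{th:index}
Let $D=\{|z|<R,\ \re z>0\}$ with $0<R\le\infty$.

(i) There is a constant $C=C(c,R)$ such that, for every integer $K$ with $N/2<K<N$,
\begin{equation}
\Prob[\cN_{\bm A}(D)=K]\ge e^{-CN}.
\end{equation}

(ii) Let $\epsilon>0$ and $n<1$. With probability at least $e^{-C_\epsilon N}$, at least $nN$ eigenvalues lie in $D$ and have real part at least $N^{-\epsilon}$.
\end{theorem}

The value $K=N$ is impossible because $\Tr\bm A=0$. Part (ii) shows that the effect does not require eigenvalues exponentially close to the contour. For finite $R$ and $\mu<0$, Theorems \ref{th:reg} and \ref{th:index} give
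\begin{equation}
\limsup_{N\to\infty}\mathcal F_N(\mu)\le\mu+C,\qquad
\liminf_{N\to\infty}\mathcal F^\eta_N(\mu)\ge\frac\mu2\quad\text{for every }\eta>0 .
\end{equation}
Hence the limits $\eta\to0^+$ and $N\to\infty$ cannot be exchanged when $\mu<-2C$.

The mechanism involves only the signs of the couplings. A chain of predator--prey links has a purely imaginary spectrum. A triangle at one end acts as a source or a sink for every mode of the chain, and it moves all of them to the same side. This is a version with zero diagonal of the classical sign stability of a damped chain \cite{JKD}, whose consequences for typical sparse graphs are studied in \cite{VNC}.

\paragraph{Results for domains with a gap.}
Moving the eigenvalues a finite distance from the axis is more expensive. In the far tail the cost can be found exactly.

\begin{theorem}\label{th:gap}
Let $D$ be one-sided with gap $a>0$, and let $j=j_N$ be integers with $1\le j=o(N)$. Define
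\begin{equation}
I_N=-\ln\Prob[\cN_{\bm A}(D)\ge N-j],\qquad I^0_N=\frac{c\,a^2N^2}{2j}.
\end{equation}
For every $\epsilon>0$,
\begin{equation}
(1-\epsilon)I_N^0\le I_N\le(1+\epsilon)I^0_N+C_\epsilon\,j\ln N .
\label{eq:two}
\end{equation}
Moreover, $I_N/I_N^0\to1$ if and only if $j=o(N/\sqrt{\ln N})$.
\end{theorem}

The leading term depends on $D$ only through its gap. It is the Gaussian cost dictated by $\Tr\bm A=0$ and by Schur's inequality $\sum|\lambda|^2\le\sum A_{uv}^2$. The main content of the theorem is that sparsity adds nothing to this cost until $j$ reaches $N/\sqrt{\ln N}$, and that it does from there on. For $j$ of that order, Eq.~\eqref{eq:two} shows that $I_N$ is of exact order $N\sqrt{\ln N}$.

The square root comes from a competition. We split the graph into blocks of $L$ vertices, each made of a few long chains attached to a small clique, and each with one eigenvalue outside $D$. The cycles of a block cost order $\ln N$. Its couplings, which we prescribe to a precision exponentially small in $L$, cost order $L^2$. The cost per vertex is of order $L+(\ln N)/L$, which is smallest at $L\sim\sqrt{\ln N}$. The same blocks produce any spectral density allowed for a real matrix.

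\begin{theorem}\label{th:any}
(i) For every one-sided $D$ and every $n<1$,
\begin{equation}
\Prob[\cN_{\bm A}(D)\ge nN]\ge e^{-CN\sqrt{\ln N}} .
\end{equation}

(ii) Let $\nu$ be a probability measure on $\mathbb C$ invariant under complex conjugation, and let $\mathcal U$ be a weak neighborhood of $\nu$. The empirical eigenvalue distribution of $\bm A$ belongs to $\mathcal U$ with probability at least $e^{-CN\sqrt{\ln N}}$.
\end{theorem}

Dividing the upper bound of Theorem \ref{th:reg} by the lower bound of Theorem \ref{th:any}(i), we find
\begin{equation}
\Prob\Big[\cN^\eta_{\bm A}(D)\ge\big(\tfrac12+\epsilon\big)N\ \Big|\ \cN_{\bm A}(D)\ge nN\Big]\longrightarrow0
\label{eq:cond}
\end{equation}
for every bounded one-sided $D$, every $1/2<n<1$, and all fixed $\eta,\epsilon>0$. Thus, when such a domain is filled beyond one half, the regularized count misses the excess with probability tending to one.

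These effects require asymmetric couplings. If $J_{uv}=J_{vu}$, the quadratic form of $\bm A$ vanishes on vectors supported on an independent set of $G$. A matrix with $N-j$ positive eigenvalues then has no independent set larger than $j$, which is Cvetkovi\'c's bound. By Tur\'an's theorem it has at least $N(N/j-1)/2$ edges. For $j=o(N)$ this costs at least $(1-o(1))(N^2/2j)\ln(N/j)$, by the binomial tail bound. An index equal to $N-1$ therefore costs at least order $N^2\ln N$ in the symmetric case, against at most order $N$ in Theorem \ref{th:index}.

\paragraph{Conclusions.}
Beyond half filling of a bounded one-sided domain, the true and the regularized number statistics have different large deviation speeds. For half disks the difference already appears at speed $N$, so a theory that takes $N\to\infty$ at fixed $\eta$ cannot give the full rate function. Our results do not concern the centered disks tested in \cite{RGPM}.

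One case is not settled. For a domain with a gap and a fixed fraction $1/2<n<1$, we have shown that the cost is at most of order $N\sqrt{\ln N}$. We have not proved a matching lower bound, nor even that the cost grows faster than $N$. Doing so would require excluding cheaper ways of tuning the couplings on graphs with a giant component.

\section*{Supplemental Information}

We write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|$ for the operator or Euclidean norm. A matrix is \emph{supported} on a graph if it vanishes on the diagonal and on all non-edges. A graph with $N$ vertices, $E$ edges and $g$ components has $\beta=E-N+g$ independent cycles. We also use that a binomial variable with mean $b$ is at least $x$ with probability at most $(eb/x)^x$.

\paragraph{Two probability estimates.}
Let $0<\theta<1$ and $c_\theta=c/(1-\theta)$. Since $\langle e^{\theta cJ^2/2}\rangle=(1-\theta)^{-1/2}$,
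\begin{equation}
\big\langle e^{\theta c\|\bm A\|_F^2/2}\big\rangle=\Big(1+\frac{c_\theta-c}N\Big)^{N(N-1)/2}\le e^{c_\theta N/2}.
\end{equation}
Let $\Prob_\theta$ be the law tilted by this exponential. Under it the edges remain independent, each with probability at most $c_\theta/N$. For any event $\mathcal E$, Markov's inequality gives
\begin{equation}
\Prob\big[\|\bm A\|_F^2\ge s,\ \mathcal E\big]\le e^{-\theta cs/2+c_\theta N/2}\;\Prob_\theta[\mathcal E].
\label{eq:tail}
\end{equation}
All our lower bounds on probabilities come from the next lemma.

\begin{lemma}\label{le:plant}
Let $G_0$ be a graph on $N$ vertices with degrees at most $\Delta\ge1$ and $\beta$ independent cycles. Let $\bm B$ be a real matrix supported on $G_0$, and let $0<\delta\le1$. Let $p$ be the probability that, after some relabeling of the vertices, $G=G_0$ and $|A_{uv}-B_{uv}|\le\delta$ for all $u,v$. Then
\begin{equation}
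-\ln p\le\frac c2\|\bm B\|_F^2+\beta\ln N+2(N+\beta)\ln\frac1\delta+CN,
\label{eq:plant}
\end{equation}
where $C$ depends only on $c$ and $\Delta$.
\end{lemma}

\emph{Proof.} Let $G_0$ have $g$ components and $E=N+\beta-g\le\Delta N/2$ edges. An automorphism is specified by the image of one root in each component, and then by at most $\Delta$ choices for each further vertex of a spanning forest. So $G_0$ has at least $N!/(N^g\Delta^N)$ labeled copies. Each is equal to $G$ with probability at least $(c/N)^E(1-c/N)^{N^2/2}$. The product of these two numbers is at least $N^{-\beta}e^{-CN}$.

Each of the $2E$ couplings must then be close to a given value $b$. By the symmetry of $J$,
\begin{equation}
\Prob[|J-b|\le\delta]=e^{-cb^2/2}\big\langle\cosh(cbJ)\,\mathbf 1_{|J|\le\delta}\big\rangle\ge e^{-cb^2/2}\,\delta/C .
\end{equation}
Multiplying these bounds gives Eq.~\eqref{eq:plant}. \eop

\paragraph{Proof of Theorem \ref{th:reg}.}
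Fix $\epsilon>0$, and put $\Delta=\lceil\ln^2N\rceil$ and $\ell=\lceil\ln^{4/5}N\rceil$.

\emph{Step 1: removing short cycles.} Reveal the pairs of vertices in a fixed order and build a subgraph $G'$ of $G$. Call a pair \emph{close} if, just before it is revealed, its endpoints are at distance at most $2\ell$ in the current $G'$. Add an edge of $G$ to $G'$ unless it is close or one of its endpoints already has degree $\Delta$ in $G'$. The final $G'$ has degrees at most $\Delta$ and no cycle of length at most $2\ell+1$.

There are never more than $N\Delta^{2\ell+1}=N^{1+o(1)}$ close pairs, and closeness is decided before a pair is revealed. The number of close edges is therefore stochastically dominated by a binomial variable of mean $N^{o(1)}$. It exceeds $\epsilon N$ with probability at most $e^{-(1-o(1))\epsilon N\ln N}$. We also apply the binomial bound to the total number of edges, and Eq.~\eqref{eq:tail} with $\theta=1/2$. Outside an event of probability $e^{-N\ln N/C}$, there are then at most $\epsilon N$ close edges, at most $N\ln N$ edges in all, and $\|\bm A\|_F^2\le N\ln N$. Assume these three bounds.

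Let $U$ be the set of vertices that have degree at least $\Delta$ in $G$, or whose row or column in $\bm A$ has norm above $\ln^{3/4}N$. Then $|U|=o(N)$. Obtain $\bm A'$ from $\bm A$ by setting to zero the rows and columns in $U$ and the entries on close edges. The matrix $\bm A'$ is supported on $G'$, and $\bm A-\bm A'$ has rank at most $3\epsilon N$.

Replacing $\bm A$ by $\bm A'$ changes $\bm F_\eta^{-1}$ by a matrix of rank at most $6\epsilon N$ and norm at most $2/\eta$. Since $\|\bm X\|,\|\bm Y\|\le1/\eta$, it changes $\Tr\bm X\bm Y$ by at most $24\epsilon N/\eta^2$ at every $z$.

\emph{Step 2: comparison with trees.} We now work with $\bm A'$ and write
\begin{equation}
\Tr\bm X\bm Y=\sum_u(\bm X\bm e_u)^\dagger(\bm Y\bm e_u).
\label{eq:local}
\end{equation}
The ball of radius $\ell$ around $u$ in $G'$ induces a tree $\mathcal T$. Root it at $u$, and let $\bm A_{\mathcal T}$ be the restriction of $\bm A'$ to it. The entries in positions (parent, child) form a matrix whose rows have disjoint supports. The remaining entries form a matrix whose columns have disjoint supports. Hence $\|\bm A_{\mathcal T}\|\le2\ln^{3/4}N$. Since $D$ is bounded, $\|\bm H_{\mathcal T}\|\le\Lambda:=3\ln^{3/4}N$ for all $z\in D\cup(-D)$.

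We use Chebyshev approximation, as in \cite{DMS}. Let $T_\ell$ be the Chebyshev polynomial and $q(x)=T_\ell(x/\Lambda)/T_\ell(i\eta/\Lambda)$. Since $q(i\eta)=1$, we have $1-q(x)=(\eta+ix)r(x)$ for a polynomial $r$. For either of the two basis vectors $\bm e\in\mathbb C^{2N}$ attached to $u$,
\begin{equation}
\bm F_\eta^{-1}\bm e=r(\bm H)\bm e+\bm F_\eta^{-1}q(\bm H)\bm e .
\end{equation}
The polynomials have degree at most $\ell$, so $r(\bm H)\bm e=r(\bm H_{\mathcal T})\bm e$ and $q(\bm H)\bm e=q(\bm H_{\mathcal T})\bm e$. Moreover,
\begin{equation}
\|q(\bm H_{\mathcal T})\bm e\|\le\frac1{|T_\ell(i\eta/\Lambda)|}\le\frac1{\sinh[\ell\,\mathrm{arcsinh}(\eta/\Lambda)]}=o(1),
\end{equation}
because $\ell/\Lambda\to\infty$. Each term in Eq.~\eqref{eq:local} thus differs by $o(1)$ from the same term computed on $\mathcal T$, uniformly in $u$ and $z$.

Let $\bm\Gamma$ be the diagonal matrix with entries $\pm1$ on the two sublattices of $\mathcal T$. Then $\bm M_{\mathcal T}(-z)=-\bm\Gamma\bm M_{\mathcal T}(z)\bm\Gamma$, so the term computed on $\mathcal T$ is even in $z$.

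\emph{Step 3: conclusion.} Steps 1 and 2 and Eq.~\eqref{eq:reg} give
\begin{equation}
\big|\cN^\eta_{\bm A}(D)-\cN^\eta_{\bm A}(-D)\big|\le\frac{\mathrm{area}(D)}\pi\Big(\frac{48\epsilon}{\eta^2}+o(1)\Big)N .
\end{equation}
The two counts add up to at most $N$, since $D$ and $-D$ are disjoint. For small $\epsilon$ it follows that $\cN^\eta_{\bm A}(D)<nN$. This proves the upper bound.

For the lower bound, choose a real $b\in D$ and an integer $m$ with $m-1>nm$. Let $\bm 1$ be the all-ones vector. The matrix $b(\bm I_m-\bm 1\bm 1^T)$ has zero diagonal, and $b$ is an eigenvalue of multiplicity $m-1$. It is symmetric, so its regularized density is $\sum_\lambda\eta^2/[\pi(|z-\lambda|^2+\eta^2)^2]$. For small $\eta$ its regularized count in $D$ is therefore at least $n'm$, for some $n'>n$. By continuity, after decreasing $n'$ slightly, this persists when the entries change by a small fixed $\delta$. Apply Lemma \ref{le:plant} to $\lfloor N/m\rfloor$ copies of this block, with the remaining vertices isolated. The cost is $O(N\ln N)$. \eop

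\paragraph{A chain attached to a triangle.}
A \emph{tadpole} of size $k=r+2\ge3$ consists of a path $1,2,\dots,r$ and two more vertices $u,v$ that form a triangle with vertex $1$.

\begin{lemma}\label{le:tad}
Let $\bm A$ be a real matrix supported on a tadpole of size $k$. Suppose that the six couplings of the triangle are negative and that $q_l:=-A_{l,l+1}A_{l+1,l}>0$ for $1\le l<r$. Then $k-1$ eigenvalues have positive real part and one has negative real part. If all couplings have modulus in $[w,2w]$, every eigenvalue satisfies $|\lambda|\le6w$ and $|\re\lambda|\ge e^{-C_0k}$, with $C_0=C_0(w)>0$.
\end{lemma}

\emph{Proof.} Let $F_l$ be the characteristic polynomial of the path $l,\dots,r$, with $F_{r+1}=1$. Expanding the determinant gives
\begin{equation}
P(z):=\det(z-\bm A)=(z^2-p)F_1(z)-(\sigma z+\tau)F_2(z),
\end{equation}
where
\begin{equation}
p=A_{uv}A_{vu}>0,\quad\sigma=A_{1u}A_{u1}+A_{1v}A_{v1},\quad\tau=A_{1u}A_{uv}A_{v1}+A_{1v}A_{vu}A_{u1}<0 .
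\end{equation}
Write $F_l(iy)=i^{r-l+1}f_l(y)$. Then $f_{r+1}=1$, $f_r=y$, and
\begin{equation}
f_l=yf_{l+1}-q_lf_{l+2}.
\label{eq:rec}
\end{equation}
These are characteristic polynomials of real symmetric Jacobi matrices. Hence $f_1$ has $r$ simple real zeros, and $f_2/f_1'>0$ at each of them. For real $y$,
\begin{equation}
i^{-r}P(iy)=-(y^2+p)f_1(y)-\sigma yf_2(y)+i\tau f_2(y).
\label{eq:axis}
\end{equation}
Since $f_1$ and $f_2$ have no common zero, $P$ has no imaginary root for any real $\sigma$ and any $\tau<0$. The number of roots in each half plane is thus constant on this connected set of parameters. We compute it at $\sigma=0$ and $\tau\to0^-$.

At $\sigma=\tau=0$ the roots are $\pm\sqrt p$ and the points $iy$ with $f_1(y)=0$. For each of the latter,
\begin{equation}
\frac{\partial\lambda}{\partial\tau}=-\frac{f_2(y)}{(y^2+p)f_1'(y)}<0 .
\end{equation}
So all $r$ of them move to the right when $\tau$ becomes negative. This proves the first claim.

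Now let the moduli lie in $[w,2w]$. The degrees are at most three, so $\|\bm A\|\le6w$. For $|y|\le6w$, solving Eq.~\eqref{eq:rec} repeatedly for $f_{l+2}$ gives $1=f_{r+1}\le C^k(|f_1|+|f_2|)$. Equation \eqref{eq:axis} gives $|f_1|+|f_2|\le C|P(iy)|$. At $y=\mathrm{Im}\,\lambda$ we also have $|P(iy)|\le|\re\lambda|\,(12w)^{k-1}$. These three bounds prove the second claim. \eop

\paragraph{Proof of Theorem \ref{th:index}.}
Choose $0<w\le1$ with $6w<R$. We apply Lemma \ref{le:plant} with $\delta=w/2$ and with all couplings of $\bm B$ equal to $\pm3w/2$. The signs on tadpoles are as in Lemma \ref{le:tad}. The cost is at most $\beta\ln N+CN$, and all eigenvalues of the resulting matrices lie in $|z|<R$.

For (i), take one tadpole of size $2K-N+2\ge3$, together with $N-K-1$ isolated edges whose couplings are positive. Each such edge has one positive and one negative eigenvalue. The count in $D$ is $(2K-N+1)+(N-K-1)=K$, and $\beta=1$.

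For (ii), put $k=\lfloor\epsilon\ln N/(2C_0)\rfloor$ and divide the vertices into tadpoles with sizes between $k$ and $2k$. There are at most $N/k$ of them, so $\beta\ln N\le C_\epsilon N$. By Lemma \ref{le:tad}, all but at most $N/k=o(N)$ eigenvalues have real part at least $e^{-2C_0k}\ge N^{-\epsilon}$. \eop

\paragraph{Chains attached to a clique.}
The first step of the next proof is classical. It combines the triangular model of a matrix whose symmetric part has rank one with the tridiagonal form of Schwarz \cite{Schwarz,AT}. We include it because we need bounds on the norm and on the resolvent. The second step removes the diagonal of $m$ such matrices at the price of a single extra eigenvalue. It applies Fillmore's reduction to zero diagonal \cite{Fillmore} to only $m+1$ coordinates, so the matrix stays sparse.

\begin{lemma}\label{le:block}
Let $D\subset\{\re z>0\}$ be open and let $\mathcal K\subset D$ be compact. Consider $m$ lists of points of $\mathcal K$, each invariant under conjugation, with lengths $2\le k_1,\dots,k_m\le k$ and with the same sum $t$. Put $L=1+\sum_ik_i$. There is a real $L\times L$ matrix $\bm B$ with the following properties, where $C_1$ depends only on $D$ and $\mathcal K$.

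(a) It is supported on a connected graph with degrees at most $3m$ and at most $2m^2$ independent cycles.

(b) $\|\bm B\|_F^2\le m^2t^2+C_1mk^2$.

(c) Every matrix $\bm B'$ with $\|\bm B'-\bm B\|\le e^{-C_1k}$ has exactly $L-1$ eigenvalues in $D$.
\end{lemma}

\emph{Proof.} First consider one list. To each real member $\lambda$, or each nonreal pair $\lambda,\lambda^*$, associate the block
\begin{equation}
(\lambda)\qquad\text{or}\qquad\begin{pmatrix}2\,\re\lambda&|\lambda|\\-|\lambda|&0\end{pmatrix},
\end{equation}
which has these eigenvalues. The symmetric part of block number $s$ is $\bm v_s\bm v_s^T$, with $\bm v_s=\sqrt\lambda$ or $\bm v_s=(\sqrt{2\,\re\lambda},0)^T$. Form the block upper triangular matrix with these diagonal blocks and with $2\bm v_s\bm v_{s'}^T$ in position $(s,s')$ for $s<s'$. Its spectrum is the given list. Its symmetric part is $\bm v\bm v^T$, where $\bm v$ is the concatenation of the $\bm v_s$ and $\|\bm v\|^2=t$.

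The entries of this matrix are bounded, so its squared Frobenius norm is at most $Ck^2$. For $z\notin D$ the resolvents of its diagonal blocks are uniformly bounded. Back substitution then bounds its resolvent by $e^{Ck}$ for all $z\notin D$.

Reduce the antisymmetric part to tridiagonal form by a real orthogonal change of basis with first vector $\bm v/\sqrt t$. For list number $i$ this gives a $k_i\times k_i$ matrix
\begin{equation}
\bm S_i=t\,\bm e_1\bm e_1^T+\bm K_i ,
\end{equation}
with $\bm K_i$ antisymmetric and tridiagonal. It has the same spectrum and satisfies the same two bounds.

Now form $\bm S_1\oplus\dots\oplus\bm S_m\oplus(-mt)$. Call \emph{core} the $m+1$ coordinates given by the first site of each chain and by the last summand. The core block is $\mathrm{diag}(t,\dots,t,-mt)$. It is orthogonally similar to $t(\bm I_{m+1}-\bm 1\bm 1^T)$, which has zero diagonal. Apply this similarity to the core coordinates and call the result $\bm B$.

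The matrix $\bm B$ has zero diagonal. It is supported on the graph in which the core is a clique, every core vertex is joined to the second site of every chain, and the chains continue as paths. The degrees are at most $\max(2m,m+2)\le3m$, and there are $(3m^2-m)/2$ independent cycles. This proves (a). Property (b) follows from the orthogonal invariance of the Frobenius norm.

The eigenvalue $-mt$ is at distance at least $\min_{\mathcal K}\re z$ from $\partial D$. So, for $C_1$ large enough, $\|(z-\bm B)^{-1}\|<e^{C_1k}$ on $\partial D$. No matrix on the segment from $\bm B$ to $\bm B'$ then has an eigenvalue on $\partial D$. Property (c) follows from the continuity of eigenvalues. \eop

\paragraph{Proof of Theorem \ref{th:gap}.}
\emph{Step 1: upper bound on the cost.} Choose a nonreal $z_0\in D$ whose real part $b$ is close to $a$, and a real $x_0\in D$. Let $\mathcal K\subset D$ consist of $x_0$ and two small conjugate closed disks around $z_0$ and $z_0^*$. This fixes $C_1$. Then fix an integer $m$.

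Divide the vertices into $j$ groups with sizes $L\in\{\lfloor N/j\rfloor,\lceil N/j\rceil\}$. These sizes tend to infinity. For each group write $L-1=k_1+\dots+k_m$ with $|k_i-L/m|\le2$, and put $t=bL/m$. List number $i$ consists of $\lfloor k_i/2\rfloor$ copies of a pair $z_i,z_i^*$, together with $x_0$ if $k_i$ is odd. We choose the real shift $z_i-z_0$ so that the sum is $t$. This shift is $O(m/L)$, so the lists lie in $\mathcal K$ for large $N$.

Apply Lemma \ref{le:block} with $k=2N/(jm)$, and take the direct sum of the $j$ blocks. Put $\delta=e^{-C_1k}/(3m)$. Changing the entries on the edges by at most $\delta$ changes each block by at most $e^{-C_1k}$ in norm, and so leaves exactly $N-j$ eigenvalues in $D$. Since $\beta\le2m^2j\le N$, Lemma \ref{le:plant} gives
\begin{equation}
I_N\le\Big(\frac{cb^2}2+\frac{(2c+8)C_1}m+o(1)\Big)\frac{N^2}j+2m^2j\ln N .
\end{equation}
Terms of order $N$ have been absorbed, because $N=o(N^2/j)$. Taking first $b$ close to $a$ and then $m$ large proves the right inequality in Eq.~\eqref{eq:two}.

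\emph{Step 2: lower bound on the cost.} Suppose that $\cN_{\bm A}(D)\ge N-j$. The eigenvalues outside $D$ are invariant under conjugation, so their generalized eigenspaces define a real invariant subspace of dimension at most $j$. Let $\bm\Pi$ be the orthogonal projection onto it. Then $\Tr\bm\Pi\bm A$ is the sum of these eigenvalues, which is at most $-a(N-j)$ because $\Tr\bm A=0$. By the Cauchy--Schwarz inequality,
\begin{equation}
a^2(N-j)^2\le\|\bm A\|_F^2\sum_{u,v}c_{uv}\Pi_{uv}^2\le j\,\|\bm A\|_F^2 .
\label{eq:schur}
\end{equation}
Equation \eqref{eq:tail}, with $\theta$ close to one, proves the left inequality in Eq.~\eqref{eq:two}. If $j=o(N/\sqrt{\ln N})$, then $j\ln N=o(I_N^0)$, and therefore $I_N/I_N^0\to1$.

\emph{Step 3: near equality in Eq.~\eqref{eq:schur} needs many short cycles.} Let $h$ be the largest number of vertex-disjoint cycles of length three or four in $G$. We claim that
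\begin{equation}
\sum_{u,v}c_{uv}\Pi_{uv}^2\le\frac45\,j+8h .
\label{eq:girth}
\end{equation}
Delete the at most $4h$ vertices of such a family. Every row and column of $\bm\Pi$ has norm at most one, so the deleted vertices contribute at most $8h$. The remaining graph has no cycle of length three or four.

Let $\bm Q$ be the restriction of $\bm\Pi$ to the remaining vertices. Then $0\le\bm Q\le\bm I$ and $\|\bm Q\|_F^2\le\Tr\bm Q\le j$. Write $\bm Q=\bm W+\bm Z$, with $W_{uv}=c_{uv}Q_{uv}$. Let $\bm w_u$ be the columns of $\bm W$ and put $s=\|\bm W\|_F^2$. We have $\|\bm w_u\|\le1$ and $\|\bm Z\|_F^2\le j-s$.

There are no triangles, so $\Tr\bm W^3=0$. We apply the Cauchy--Schwarz inequality first for the form $\bm Q$ and then for the sum over $u$:
\begin{equation}
\Tr\bm W^2\bm Z=\sum_u\bm w_u^T\bm Q\bm w_u\ge\sum_u\frac{(\bm e_u^T\bm Q\bm w_u)^2}{Q_{uu}}=\sum_u\frac{\|\bm w_u\|^4}{Q_{uu}}\ge\frac{s^2}j .
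\end{equation}
Terms with $Q_{uu}=0$ have $\bm w_u=0$ and are omitted. There are no cycles of length four, so two distinct vertices have at most one common neighbor. Hence
\begin{equation}
\|\bm W^2\|_F^2=\sum_u\|\bm w_u\|^4+\sum_x\sum_{u\ne v}W_{ux}^2W_{xv}^2\le2\sum_u\|\bm w_u\|^4\le2s .
\end{equation}
The last two displays give $s^4/j^2\le2s(j-s)$, that is, $(s/j)^3\le2(1-s/j)$. This forces $s\le4j/5$ and proves Eq.~\eqref{eq:girth}.

\emph{Step 4: the threshold is sharp.} Suppose that $j\ge xN/\sqrt{\ln N}$ along a subsequence, for some $x>0$. We split the event $\cN_{\bm A}(D)\ge N-j$ according to the value of $h$.

If $h<j/80$, Eqs.~\eqref{eq:schur} and \eqref{eq:girth} give $\|\bm A\|_F^2\ge\frac{10}9a^2(N-j)^2/j$. Otherwise $h\ge h_0:=\lceil j/80\rceil$, and Eq.~\eqref{eq:schur} still holds. A union bound over families of disjoint cycles gives
\begin{equation}
\Prob_\theta[h\ge h_0]\le\frac{(c_\theta^3+c_\theta^4)^{h_0}}{h_0!}=e^{-(1+o(1))\,j\ln N/80}.
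\end{equation}
Here $j\ln N\ge x^2N^2/j$. We apply Eq.~\eqref{eq:tail} in both cases, and let $N\to\infty$ and then $\theta\to1$. Along the subsequence,
\begin{equation}
\liminf\frac{I_N}{I^0_N}\ge\min\Big\{\frac{10}9,\ 1+\frac{x^2}{40\,c\,a^2}\Big\}>1 .
\end{equation}
This completes the proof. \eop

\paragraph{Proof of Theorem \ref{th:any}.}
For (i), apply Eq.~\eqref{eq:two} with $j=\lceil N/\sqrt{\ln N}\rceil$ to a small disk in $D$ with real center and positive gap.

For (ii), by approximation we may assume that $\nu$ is a finite mixture of measures $(\delta_z+\delta_{z^*})/2$, with $z$ on neither axis. Let $L$ be an odd integer with $L\sim\sqrt{\ln N}$. If $\re z>0$, apply Lemma \ref{le:block} with $m=1$ to the list of $(L-1)/2$ copies of $z,z^*$. For $D$ take two small disjoint conjugate disks around these points. If $\re z<0$, use the negative of the block built for $-z$. A real perturbation of such a block, of norm at most $e^{-CL}$, has $(L-1)/2$ eigenvalues in each of the two disks.

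Fill the $N$ vertices with these blocks in the proportions prescribed by $\nu$, leaving $O(L)$ vertices isolated. If the disks are small enough and $N$ is large, every perturbed matrix has its eigenvalue distribution in $\mathcal U$. In Lemma \ref{le:plant} we now have $\|\bm B\|_F^2=O(NL)$, $\beta=O(N/L)$ and $\ln(1/\delta)=O(L)$. The total cost is $O(N\sqrt{\ln N})$. \eop

\end{document}
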